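# The Exact Tail Constant of Uniform Stability for Mixtures of Pointwise and Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For a $\gamma$-uniformly stable mixture of pointwise and pairwise learning (PPL), Wang et al. (2023) bounded the generalization error by $O(\gamma\log n\log(1/\delta)+M\sqrt{\log(1/\delta)/n})$. The factor $\log n$ has since been removed for pointwise learning, which settles the stability term up to a constant factor. We determine this term exactly to first order. Its worst case is $(c_\tau+o(1))\gamma\log(1/\delta)$ as $\delta\to0$, and the upper bound is uniform in $n$. Here $\tau$ is the mixing weight, and $c_\tau\in[1,\sqrt2]$ is the best constant in an inequality of Pinsker type. For pointwise learning the constant is $1$, where earlier analyses give about $30e$. For pairwise learning it is strictly larger than $1$. For losses of $k$ examples we reduce the coefficient of $\gamma\log(1/\delta)$ from order $k$ to $\sqrt k$, which is optimal within a factor $\sqrt2$.

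## 1 Introduction

A pointwise loss evaluates a model on one example, and a pairwise loss evaluates it on two. PPL combines them with weights $\tau$ and $1-\tau$. The main theorem of Wang et al. (2023) concerns $\gamma$-uniformly stable PPL algorithms whose mean losses are bounded by $M$. It states that, with probability $1-\delta$, the absolute generalization error is at most

$$
(4-2\tau)\gamma+4e(4-3\tau)M\sqrt{\frac{\log(e/\delta)}{n}}+24\sqrt2\,e(2-\tau)\gamma\lceil\log_2n\rceil\log\frac e\delta. \tag{1}
$$

Nguyen-Cung and Nguyen (2026a,b) removed $\log n$ in the pointwise case. Their moment bounds extend to losses of $k$ examples through the blocking argument of Hoeffding (1963), at the cost of replacing $\gamma$ by $k\gamma$. We therefore regard the order $\gamma\log(1/\delta)$ for PPL as known. These results leave open the actual exponential decay rate of the tail and its dependence on the type of loss.

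This paper makes two contributions.

- We prove that the optimal coefficient of $\gamma\log(1/\delta)$ for PPL is a variational constant $c_\tau$. The remainder in our bound is of lower order and does not depend on $n$. To our knowledge this is new even for pointwise learning.
- For losses of $k$ examples, we show that the factor $k$ is needed only in an additive term $k\gamma$. The coefficient of $\gamma\log(1/\delta)$ lies between $\sqrt{k/2}$ and $\sqrt k$.

## 2 Related Work

**Pointwise and pairwise learning.** Lei, Ledent, and Kloft (2020) proved high-probability stability bounds for pairwise losses. Wang et al. (2023) treated mixtures and reviewed their applications, and Chen et al. (2023) treated triplet losses. All three stability terms contain $\log n$.

**Generalization analysis.** Uniform stability is due to Bousquet and Elisseeff (2002). Their tail bound was sharpened by Feldman and Vondrák (2018, 2019) and by Bousquet, Klochkov, and Zhivotovskiy (2020). Nguyen-Cung and Nguyen (2026a, Corollary 1) obtained the stability term $33e\gamma\log(e^2/\delta)$. Their second paper (2026b) proves a Hilbert space moment inequality with constant $15$. Applied with sensitivities $2\gamma$ and Markov's inequality, it gives the coefficient $30e$. That paper also has lower bounds of matching order for bounded losses; see also Dewasurendra (2026).

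**Proof techniques.** We build on two existing tools. The first is that conditioning on random coordinates weakens correlations (Montanari 2008; Raghavendra and Tan 2012). The second is the obstacle decomposition, which underlies the divisible sandpile (Levine and Peres 2009) and was applied to Riesz transforms by Ouyang, Spector, and Stockdale (2026). Nguyen-Cung and Nguyen (2026b) used such a decomposition for stability. The pairing with mixed differences, their $L_2$ estimate, and the union bound over four samples that we use all appear in pointwise form in that paper.

The new step is to charge both tools to a single entropy budget. We also show that, after a preliminary smoothing, the union bound affects only lower-order terms.

## 3 Preliminaries

### 3.1 Pointwise and pairwise learning

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a probability measure $\rho$ on a measurable space $\mathcal Z$. Let $A(S)$ be the output of a deterministic algorithm. Losses are real-valued and measurable, and the population risks are assumed finite.

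A *loss of order* $k\le n$ is a function $\ell(\mathbf w;y)$ with $y\in\mathcal Z^k$. Its population and empirical risks are

$$
R(\mathbf w)=\int\ell(\mathbf w;y)\,\rho^k(dy),\qquad R_S(\mathbf w)=\operatorname{avg}_I\ell(\mathbf w;z_I),
$$

where $I$ ranges over ordered $k$-tuples of distinct indices in $[n]=\{1,\dots,n\}$. PPL is the case $k=2$ with

$$
\ell(\mathbf w;z,\tilde z)=\tau f(\mathbf w;z)+(1-\tau)g(\mathbf w;z,\tilde z),\qquad\tau\in[0,1].
$$

The generalization error is $Gen=R(A(S))-R_S(A(S))$. The *mean loss* is $\bar\ell(y)=\mathbb E[\ell(A(S);y)]$, and $\bar f,\bar g$ are defined likewise. The *sampling error*

$$
\overline{Gen}=\int\bar\ell\,d\rho^k-\operatorname{avg}_I\bar\ell(z_I)
$$

is a centered U-statistic with a fixed kernel. We write $\operatorname{osc}\phi=\sup\phi-\inf\phi$.

### 3.2 Algorithmic stability

**Definition 1 (Uniform stability).** $A$ is $\gamma$-uniformly stable for $\ell$ if, for every $y$, replacing one example of any sample $S$ changes $\ell(A(S);y)$ by at most $\gamma$. It is PPL $\gamma$-uniformly stable if this holds for both $f$ and $g$.

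Let $\mathrm{TV}(\nu,\pi)=\sup_E|\nu(E)-\pi(E)|$, and let $\mathrm{KL}$ denote relative entropy.

**Definition 2 (PPL tail constant).** Put $T_\tau(\nu,\pi)=\tau\mathrm{TV}(\nu,\pi)+(1-\tau)\mathrm{TV}(\nu\otimes\nu,\pi\otimes\pi)$ and

$$
c_\tau=\sup\frac{2\,\mathrm{TV}(\nu,\pi)\,T_\tau(\nu,\pi)}{\mathrm{KL}(\nu\|\pi)}.
$$

The supremum is over pairs of probability measures on a common space with $0<\mathrm{KL}(\nu\|\pi)<\infty$.

**Remark 1.** Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ has the best possible constant, and $T_\tau\ge\mathrm{TV}$. Hence

$$
1\le c_\tau\le\kappa_\tau:=\tau+\sqrt2(1-\tau).
$$

In particular $c_1=1$. For $\nu=\mathrm{Bernoulli}(0.15)$ and $\pi=\mathrm{Bernoulli}(0.45)$ we have $\mathrm{TV}=0.3$, $T_0=0.42$ and $\mathrm{KL}<0.206$. Thus $c_0>1.22$.

## 4 Main Results

Throughout, $\delta\in(0,1/e)$ and $p=\log(2/\delta)$. The letter $C$ denotes absolute constants. All proofs are in Appendix B.

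### 4.1 Uniform stability-based generalization

**Theorem 1.** Let $A$ be PPL $\gamma$-uniformly stable.

(a) With probability at least $1-\delta$,

$$
|Gen-\overline{Gen}|\le c_\tau\gamma p+C\gamma\sqrt{p\log(ep)}.
$$

(b) If $\operatorname{osc}\bar f\le M$ and $\operatorname{osc}\bar g\le M$, then with probability at least $1-\delta$,

$$
|Gen|\le\kappa_\tau M\sqrt{\frac p{2n}}+c_\tau\gamma p+C\gamma\sqrt{p\log(ep)}.
$$

**Remark 2.** Wang et al. (2023) assume nonnegative losses with $\bar f,\bar g\le M$, which implies the hypothesis of (b). For signed losses with $|\bar f|,|\bar g|\le M$, replace $M$ by $2M$. Since $\log(ep)\le p$, the stability term is $O(\gamma p)$ at every confidence level. For each $\eta>0$ it is at most $(c_\tau+\eta)\gamma p$ once $\delta$ is below a threshold depending only on $\eta$. Table 1 compares the leading coefficients.

| Type | Reference | Coefficient of $\gamma\log(1/\delta)$ |
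|---|---|---|
| Pointwise | Nguyen-Cung and Nguyen (2026a) | $33e$ |
| Pointwise | From Nguyen-Cung and Nguyen (2026b) | $30e$ |
| Pointwise | Theorems 1 and 3 | $1$, optimal |
| PPL | Wang et al. (2023) | $24\sqrt2e(2-\tau)\lceil\log_2n\rceil$ |
| PPL | Theorems 1 and 3 | $c_\tau$, optimal |
| Order $k$ | Pointwise bounds with blocking | $O(k)$ |
| Order $k$ | Theorems 2 and 3 | $\sqrt k$, optimal within $\sqrt2$ |

*Table 1: Leading coefficients of the stability term.*

### 4.2 Generalization bounds for losses of higher order

**Theorem 2.** Let $A$ be $\gamma$-uniformly stable for a loss of order $k\le n$ with $\operatorname{osc}\bar\ell\le M$. With probability at least $1-\delta$,

$$
|Gen|\le k\gamma+\sqrt k\left(M\sqrt{\frac p{2n}}+\gamma p+C\gamma\sqrt{p\log(ekp)}\right).
$$

**Remark 3.** The stability term has order $\gamma(k+\sqrt k\,p)$, compared with $\gamma kp$ from blocking. The gain is a factor of order $\min\{p,\sqrt k\}$.

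### 4.3 Lower bounds

Let $b_k=\mathbb E|\varepsilon_1+\dots+\varepsilon_k|$ for independent uniform signs $\varepsilon_i$. Then $b_1=1$, and $b_k\ge\sqrt{k/2}$ by Szarek (1976).

**Theorem 3.** Let $\gamma>0$. In each case below there are a distribution, bounded nonnegative losses and a $\gamma$-uniformly stable algorithm with the stated properties.

(a) For PPL, given $\tau$ and $c<c_\tau$, for every sufficiently small $\delta$ and a suitable $n$: the mean losses $\bar f,\bar g$ are constant, and $\mathbb P(Gen>c\gamma p)>\delta$.

(b) For order $k$, given $M\ge0$ and $\eta\in(0,1)$, whenever $p$ and $n/p$ are large enough in terms of $k$ and $\eta$: $\operatorname{osc}\bar\ell\le M$, and

$$
\mathbb P\left(Gen>(1-\eta)\,b_k\Big(M\sqrt{\tfrac p{2n}}+\gamma p\Big)\right)>\delta.
$$

(c) For order $k$ and any $n\ge k$: $\bar\ell$ is constant, and $Gen=k\gamma$ almost surely.

Theorems 1(a) and 3(a) together identify the worst case.

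**Corollary 1.** Let $\Gamma_\tau(\delta)$ be the least $t$ such that $\mathbb P(|Gen-\overline{Gen}|>t\gamma)\le\delta$ for all sample sizes, distributions, losses and PPL $\gamma$-uniformly stable algorithms. Then

$$
\lim_{\delta\to0}\frac{\Gamma_\tau(\delta)}{\log(1/\delta)}=c_\tau.
$$

**Remark 4.** For pointwise learning with $\operatorname{osc}\bar f\le M$ and $1\ll p\ll n$, both leading terms are exact simultaneously. The worst $(1-\delta)$-quantile of $|Gen|$ is

$$
(1+o(1))\Big(M\sqrt{p/(2n)}+\gamma p\Big).
$$

The optimality statements refer to the hypotheses of Theorems 1 and 2, where $M$ restricts only the oscillation of the mean loss. We do not claim that the constants remain optimal for losses confined to $[0,M]$. For $\tau<1$, the constant $c_\tau$ is optimal among bounds valid for all $n$; the examples in (a) have $n$ proportional to $p$.

### 4.4 Generalization bounds of regularized risk minimization

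Given a regularizer $r$, let $A(S)$ minimize $R_S+r$ and let $\mathbf w^*$ minimize $R+r$ over a convex parameter set.

**Corollary 2.** Suppose that $R_S+r$ is $\sigma$-strongly convex for every $S$, and that $f$ and $g$ are $L$-Lipschitz in $\mathbf w$. With probability at least $1-\delta$,

$$
\big|Gen-\big(R(\mathbf w^*)-R_S(\mathbf w^*)\big)\big|\le\frac{4L^2(2-\tau)}{n\sigma}\Big(c_\tau p+C\sqrt{p\log(ep)}\Big).
$$

## 5 Conclusion

The worst-case exponential tail of a uniformly stable PPL algorithm is determined by $c_\tau$, a comparison between total variation and relative entropy. For losses of order $k$, the corresponding coefficient grows like $\sqrt k$. It remains open to find the true size of the remainder and the exact constant for losses with a prescribed range.

## A. Notations

A tuple $I$ is identified with its set of entries when it is used as a set. All averages $\operatorname{avg}$ are uniform.

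| Symbol | Meaning |
|---|---|
| $\mathbb E$, $\lVert\cdot\rVert$ | Expectation and $L_2$ norm when all examples are i.i.d. from $\rho$ |
| $\mathbb E_B$ | Integration of the coordinates in $B\subset[n]$ |
| $D_B$, $\mathcal L$ | $D_B=\mathrm{Id}-\mathbb E_B$ and $\mathcal L=\sum_{i=1}^nD_i$ |
| $S_B$ | $S$ with the coordinates in $B$ taken from an independent copy $S'$ |
| $\Delta_iu$ | $u(S)-u(S_i)$ |
| $\operatorname{Inf}u$ | $\operatorname{avg}_i\mathbb E\lvert\Delta_iu\rvert$ |
| $\mathcal N(u)$ | $\operatorname{avg}_I\sum_{j\notin I}\mathbb E\lvert D_jD_Iu\rvert$ |
| $p$-density | A function $F$ with $0\le F\le e^p$ and $\mathbb EF=1$ |
| $\operatorname{Ent}F$ | $\mathbb E[F\log F]$, which lies in $[0,p]$ for a $p$-density |
| $F_B$ | The marginal density $\mathbb E_{B^c}F$ |

## B. Proofs of main theoretical results

We always have $p\ge1$. Call a family $(h_I)$ of bounded measurable functions on $\mathcal Z^n$, indexed by the $k$-tuples, *admissible* if

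- $\mathbb E_{I^c}h_I=0$, and
- changing one coordinate outside $I$ changes $h_I$ by at most $1$.

Call it *$\tau$-mixed* if $k=2$ and $h_I=\tau h'_I+(1-\tau)h''_I$, where both families are admissible and $h'_{(i,l)}$ does not depend on $z_l$.

Fix an admissible family and put $G=\operatorname{avg}_ID_Ih_I$. In B.1–B.3, $c$ denotes $\sqrt k$; for a $\tau$-mixed family it may instead be taken to be $c_\tau$. In both cases $c\ge\sqrt{k/2}$. The upper bounds follow from one inequality.

**Proposition 1.** Every $p$-density $F$ satisfies

$$
\mathbb E[FG]\le c\operatorname{Ent}F+C\sqrt{kp\log(ekp)}.
$$

The proof flattens $F$ to the constant $1$ in three stages. Each stage costs at most $c$ times the entropy it removes, plus a remainder. The first and last stages use B.1, and the middle stage uses B.2.

We also need a standard estimate. Suppose that $\mathbb E_BX=0$ and that each coordinate in $B$ changes $X$ by at most $1$. Then $\mathbb Ee^{\theta X}\le e^{\theta^2|B|/8}$ for all real $\theta$ (McDiarmid 1989). For a $p$-density $F$, Jensen's inequality gives $\theta\mathbb E[FX]\le p+\theta^2|B|/8$. Hence

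$$
|\mathbb E[FX]|\le\sqrt{|B|p/2}. \tag{2}
$$

### B.1 Revealing coordinates in random order

Let $F$ be a $p$-density and $Q=F\rho^n$. Define

$$
H_s=\operatorname{avg}_{|B|=s}\operatorname{Ent}F_B,\qquad a_s=a_s(F)=H_s-H_{s-1}.
$$

Given $B$ and $z_B$, let $Q_J$ be the conditional law of $z_J$ under $Q$. Its density is $F_{B\cup J}/F_B$. For disjoint $B,J,J'$, the chain rule gives

$$
\begin{aligned}
\mathbb E_{z_B\sim Q}\mathrm{KL}(Q_J\|\rho^{|J|})&=\operatorname{Ent}F_{B\cup J}-\operatorname{Ent}F_B,\\
\mathbb E_{z_B\sim Q}\mathrm{KL}(Q_{J\cup J'}\|Q_J\otimes Q_{J'})&=\operatorname{Ent}F_{B\cup J\cup J'}-\operatorname{Ent}F_{B\cup J}-\operatorname{Ent}F_{B\cup J'}+\operatorname{Ent}F_B.
\end{aligned}\tag{3}
$$

Taking singletons shows that $0\le a_1\le\dots\le a_n$, as in Han (1978). Since $\sum_sa_s=\operatorname{Ent}F\le p$,

$$
a_s\le\frac p{n-s+1},\qquad H_s\le\frac{sp}n. \tag{4}
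$$

For $k\le s\le n$ put

$$
\Phi_s=\operatorname{avg}_{|B|=s,\ I\subset B}\mathbb E[F_B\,D_Ih_I].
$$

Then $\Phi_k=0$ by admissibility, and $\Phi_n=\mathbb E[FG]$.

**Lemma 1.** (a) For $k\le t\le n$,

$$
\mathbb E[FG]-\Phi_t\le c(\operatorname{Ent}F-H_t)+C\sqrt{kp\log(e+n-t)}.
$$

(b) If $\alpha>0$ and $a_n\le\alpha p/n$, then

$$
\mathbb E[FG]\le c\operatorname{Ent}F+C\sqrt{kp\log(e+\alpha)}.
$$

**Proof.** We first show that, for $k<s\le n$,

$$
\Phi_s-\Phi_{s-1}\le ca_s+5\sqrt{a_s-a_{s-k}}+e_s,\qquad e_s=\frac6{n-s+1}\min\Big\{1,\frac p{n-s+1}\Big\}. \tag{5}
$$

Choose disjoint $B,\{j\},I$ uniformly with $|B|=s-k-1$. Write $\langle\cdot\rangle$ for the mean over this choice and over $z_B\sim Q$. With $\tilde h=\mathbb E_{(B\cup\{j\}\cup I)^c}h_I$,

$$
\Phi_s-\Phi_{s-1}=\Big\langle\int D_jD_I\tilde h\,dQ_{\{j\}\cup I}\Big\rangle.
$$

We have $|D_jD_I\tilde h|\le2$. By Pinsker's inequality and (3), replacing $Q_{\{j\}\cup I}$ with $Q_j\otimes Q_I$ therefore changes the mean by at most $\sqrt{8(a_s-a_{s-k})}$. The new integral is

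$$
X=\int\tilde h\,d\big[(Q_j-\rho)\otimes(Q_I-\rho^k)\big].
$$

For each $z_I$, the integral over $z_j$ has absolute value at most $\mathrm{TV}(Q_j,\rho)$. Thus

$$
X\le2\,\mathrm{TV}(Q_j,\rho)\,\mathrm{TV}(Q_I,\rho^k). \tag{6}
$$

Pinsker's inequality, Cauchy–Schwarz and (3) give

$$
\langle X\rangle\le\sqrt{a_{s-k}(H_{s-1}-H_{s-k-1})}\le\sqrt k\,a_s.
$$

This proves (5) for $c=\sqrt k$.

Now let the family be $\tau$-mixed and write $I=(i,l)$. Applying the argument for (6) to the two components gives

$$
X\le\Theta_{jil}+2\,\mathrm{TV}(Q_I,Q_i\otimes Q_l),
$$

where

$$
\Theta_{jil}=2\,\mathrm{TV}(Q_j,\rho)\big[\tau\mathrm{TV}(Q_i,\rho)+(1-\tau)\mathrm{TV}(Q_i\otimes Q_l,\rho^2)\big].
$$

By Pinsker's inequality and (3), the term added to $\Theta_{jil}$ has mean at most $\sqrt{2(a_{s-1}-a_{s-2})}$. In the same way, $\langle\Theta\rangle\le\min\{2,\sqrt2a_s\}$.

The formula for $\Theta_{jil}$ also makes sense for repeated indices. Let $m=|B^c|=n-s+3$. Let $\nu$ be the law of $(j,z)$, where $j$ is uniform on $B^c$ and $z\sim Q_j$. Define $\pi$ likewise with $z\sim\rho$. By Definition 2,

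$$
\frac1{m^3}\sum_{j,i,l\in B^c}\Theta_{jil}=2\,\mathrm{TV}(\nu,\pi)T_\tau(\nu,\pi)\le c_\tau\operatorname{avg}_{j\in B^c}\mathrm{KL}(Q_j\|\rho).
$$

At least a fraction $1-3/m$ of the triples have distinct entries, and $\Theta\ge0$. Hence $(1-3/m)\langle\Theta\rangle\le c_\tau a_{s-2}$. Together with (4), this gives

$$
\langle\Theta\rangle\le c_\tau a_s+\tfrac3m\langle\Theta\rangle\le c_\tau a_s+e_s.
$$

Since $\sqrt8+\sqrt2<5$, (5) follows for $c=c_\tau$.

It remains to sum (5). We have $\sum_se_s\le C\log(ep)\le C\sqrt p$. Set $a_s=0$ for $s\le0$. For $b\ge1$,

$$
\begin{aligned}
\sum_{s=1}^n(n-s+b)(a_s-a_{s-k})&=\sum_{s=1}^n\min\{k,n-s+1\}a_s+(b-1)\sum_{s>n-k}a_s\\
&\le kp+(b-1)ka_n.
\end{aligned}
$$

By Cauchy–Schwarz,

$$
\sum_{s=t+1}^n\sqrt{a_s-a_{s-k}}\le\Big[\big(kp+(b-1)ka_n\big)\sum_{s=t+1}^n\frac1{n-s+b}\Big]^{1/2}.
$$

Taking $b=1$ proves (a). For (b), take $t=k$ and $b=1+n/\alpha$. The first factor is then at most $2kp$, and the harmonic sum is at most $\log(1+\alpha)$. ∎

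### B.2 An obstacle decomposition charged to entropy

In this subsection $n>k$ and $\alpha>0$. The $D_i$ are commuting orthogonal projections. Hence

$$
\|D_jD_Iu\|^2\le\sum_{i\in I}\|D_jD_iu\|^2,\qquad\sum_{i,j}\|D_jD_iu\|^2=\|\mathcal Lu\|^2\le\|(\mathcal L+\alpha)u\|^2.
$$

Since $(n-k)^2\le n(n-1)$, it follows that

$$
(n-k)^2\operatorname{avg}_{I,\,j\notin I}\|D_jD_Iu\|^2\le k\|(\mathcal L+\alpha)u\|^2. \tag{7}
$$

**Lemma 2.** Let $\lambda>0$, and let $\xi$ satisfy $0\le\xi\le5.5\lambda$ and $m=\mathbb E\xi\le1$. There are bounded functions $\mu,u\ge0$ with $\xi=\mu+(\mathcal L+\alpha)u$ such that

$$
\mu\le\lambda,\qquad\alpha u\le\sup\xi,\qquad\operatorname{Inf}\mu\le\operatorname{Inf}\xi,\qquad\mathcal N(u)\le\sqrt{5k}\,m+Ck\sqrt{\operatorname{Inf}\xi}.
$$

**Proof.** *Construction.* The map

$$
u\mapsto\frac{(\xi+\sum_i\mathbb E_iu-\lambda)_+}{n+\alpha}
$$

is a contraction of the bounded measurable functions in the supremum norm. Let $u$ be its fixed point. Put $Y=\xi+\sum_i\mathbb E_iu$ and $\mu=\min\{Y,\lambda\}$. Then $\mu+(n+\alpha)u=Y$, which is the required decomposition. Taking suprema in $(n+\alpha)u\le Y$ gives $\alpha u\le\sup\xi$. Moreover,

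$$
\min\{\xi,\lambda\}\le\mu\le\lambda,\qquad\mu=\lambda\text{ on }\{u>0\},\qquad\mathbb E\mu=m-\alpha\mathbb Eu\le m.
$$

*Influence.* Both $\mu$ and $u$ are nondecreasing functions of $Y$, and $\Delta_i\mathbb E_iu=0$. Therefore

$$
\mathbb E|\Delta_i\mu|+(n+\alpha)\mathbb E|\Delta_iu|=\mathbb E|\Delta_iY|\le\mathbb E|\Delta_i\xi|+(n-1)\mathbb E|\Delta_iu|.
$$

This gives $\operatorname{Inf}\mu\le\operatorname{Inf}\xi$.

*Second moment.* Let $v=\xi-\mu=(\mathcal L+\alpha)u$. Then $v_+=(\xi-\lambda)_+\le\min\{4.5\lambda,\frac9{11}\xi\}$. Also $v_-\le\lambda$ and $\mathbb Ev_-\le\mathbb Ev_+$. Hence

$$
\|v\|^2\le5.5\lambda\,\mathbb Ev_+\le4.5\lambda m. \tag{8}
$$

*Localization.* Fix $I$ and $j\notin I$, and put $J=I\cup\{j\}$. The event $\mathcal G=\{\mathbb E_J\mu\ge0.9\lambda\}$ does not depend on $z_J$. Its probability is at most $m/(0.9\lambda)$, so

$$
\mathbb E\big[\mathbf 1_{\mathcal G}|D_jD_Iu|\big]\le\sqrt{m/(0.9\lambda)}\,\|D_jD_Iu\|. \tag{9}
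$$

Put $w=u\mathbf 1_{\mathcal G^c}$, so that $D_jD_Iw=\mathbf 1_{\mathcal G^c}D_jD_Iu$. Consider

$$
Z=w(S)-w(S_j)-w(S_I)+w(S_J).
$$

We have $\mathbb E[Z\mid S]=D_jD_Iw$ and $\mathbb P(Z\ne0)\le4\mathbb P(w\ne0)$. Replacing $w$ by $D_jD_Iw$ leaves $Z$ unchanged and makes its four terms orthogonal. Thus $\|Z\|=2\|D_jD_Iw\|$, and

$$
\mathbb E\big[\mathbf 1_{\mathcal G^c}|D_jD_Iu|\big]\le\mathbb E|Z|\le4\sqrt{\mathbb P(w\ne0)}\,\|D_jD_Iu\|. \tag{10}
$$

On $\{w\ne0\}$ we have $D_J\mu>0.1\lambda$. Replacing coordinates one at a time shows that $\mathbb E|D_J\mu|\le\sum_{i\in J}\mathbb E|\Delta_i\mu|$. By Markov's inequality,

$$
\operatorname{avg}_{I,j}\mathbb P(w\ne0)\le10(k+1)\operatorname{Inf}\xi/\lambda.
$$

Add (9) and (10), average over $(I,j)$, and apply Cauchy–Schwarz, (7) and (8). The result is

$$
\mathcal N(u)\le\sqrt{4.5k\lambda m}\left(\sqrt{\frac m{0.9\lambda}}+4\sqrt{\frac{10(k+1)\operatorname{Inf}\xi}\lambda}\right).
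$$

Since $m\le1$, this is the claimed bound. ∎

**Lemma 3.** Let $F$ be a $p$-density, $U=(\mathcal L+\alpha)^{-1}F$ and $W=\alpha U$. Then $W$ is a $p$-density with $\operatorname{Ent}W\le\operatorname{Ent}F$ and $a_n(W)\le\alpha p/n$. Moreover,

$$
\mathcal N(U)\le\sqrt{2k}\,(\operatorname{Ent}F-\operatorname{Ent}W)+C\sqrt k+Ckp\sqrt{\operatorname{Inf}F}.
$$

**Proof.** The operator

$$
\alpha(\mathcal L+\alpha)^{-1}=\int_0^\infty\alpha e^{-\alpha t}\prod_{i=1}^n\big(e^{-t}\mathrm{Id}+(1-e^{-t})\mathbb E_i\big)\,dt
$$

is a convex combination of the $\mathbb E_B$, with positive weight on $B=[n]$. So $W$ is a $p$-density bounded away from zero, and $\operatorname{Ent}W\le\operatorname{Ent}F$. By convexity of $x\log x$,

$$
na_n(W)=\sum_i(\operatorname{Ent}W-\operatorname{Ent}\mathbb E_iW)\le\mathbb E[\mathcal LW\,\log W]=\alpha\mathbb E[(F-W)\log W]\le\alpha p.
$$

*Layers.* Let $K=\lceil\log_5(10e^p)\rceil\le Cp$. Write $F=\sum_{r=0}^K\phi_r$, where

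$$
\phi_0=\min\{F,1/10\},\qquad\phi_r=\min\{F,5^r/10\}-\min\{F,5^{r-1}/10\}\quad(r\ge1).
$$

Each $\phi_r$ is a nondecreasing function of $F$, so $\sum_r\operatorname{Inf}\phi_r=\operatorname{Inf}F$.

Start with $\xi_K=\phi_K$. For $r=K,\dots,1$, apply Lemma 2 to $\xi_r$ with $\lambda=5^{r-1}$, and then add the next layer:

$$
\xi_r=\mu_r+(\mathcal L+\alpha)u_r,\qquad\xi_{r-1}=\mu_r+\phi_{r-1}.
$$

By induction, $\xi_r\le1.1\cdot5^r$, $\mathbb E\xi_r\le\sum_{q\ge r}\mathbb E\phi_q\le1$, and $\operatorname{Inf}\xi_r\le\sum_{q\ge r}\operatorname{Inf}\phi_q\le\operatorname{Inf}F$. In particular, the lemma applies at every step.

Put $u_0=(\mathcal L+\alpha)^{-1}\xi_0$ and $W_r=\alpha u_r$. Summing the decompositions gives $U=\sum_{r=0}^Ku_r$, and $0\le W_r\le1.1\cdot5^r$ for all $r$. By (7), $\mathcal N(u_0)\le1.1\sqrt k$. Therefore

$$
\mathcal N(U)\le\sqrt{5k}\sum_{r=1}^K\mathbb E\xi_r+1.1\sqrt k+Ckp\sqrt{\operatorname{Inf}F}. \tag{11}
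$$

*Comparison with entropy.* The recursion gives $\mathbb E\xi_r=\sum_{q\ge r}\mathbb E\phi_q-\sum_{q>r}\mathbb EW_q$. Since $\sum_q\mathbb EW_q=1$,

$$
\sum_{r=1}^K\mathbb E\xi_r\le\sum_rr\,\mathbb E\phi_r-\sum_rr\,\mathbb EW_r+1. \tag{12}
$$

If $r\ge1$ and $\phi_r>0$, then $5^r<50F$. Hence

$$
\log5\sum_rr\,\mathbb E\phi_r\le\mathbb E[F\log_+(50F)]\le\operatorname{Ent}F+C.
$$

For the second sum, $\log x\le\sqrt x$ gives the pointwise estimate

$$
W\log W-\log5\sum_rrW_r=\sum_rW_r\log\frac W{5^r}\le1.1\sqrt W\sum_{r:\,5^r\le W}5^{r/2}\le2W.
$$

Thus $\log5\sum_rr\,\mathbb EW_r\ge\operatorname{Ent}W-2$. The right side of (12) is therefore at most $(\operatorname{Ent}F-\operatorname{Ent}W)/\log5+C$. Substitute this into (11) and use $\sqrt5/\log5<1.39<\sqrt2$. ∎

### B.3 Proof of Proposition 1

Write $\mathcal R=\sqrt{kp\log(ekp)}$ and $N=\lceil k^2p^3\rceil$. If $n\le(2kN)^2$, then Lemma 1(a) with $t=k$ proves the claim. Assume now that $n>(2kN)^2$, and let $t=n-N\ge k$.

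*First stage.* Put $F'=\operatorname{avg}_{|B|=t}F_B$. This is a $p$-density, and $\operatorname{Ent}F'\le H_t$ by convexity.

The quantity $\mathbb E[F'G]$ is the average of $\mathbb E[F_BD_Ih_I]$ over independent $B$ and $I$. The quantity $\Phi_t$ is the same average conditioned on $I\subset B$, an event of probability at least $1-kN/n$. Applying (2) to $h_I$ with the densities $F_B$ and $\mathbb E_IF_B$ bounds each term in absolute value by $\sqrt{2np}$. Hence

$$
|\Phi_t-\mathbb E[F'G]|\le2\sqrt{2np}\,\frac{kN}n\le\sqrt{2p}.
$$

Lemma 1(a) now gives

$$
\mathbb E[FG]-\mathbb E[F'G]\le c(\operatorname{Ent}F-\operatorname{Ent}F')+C\mathcal R. \tag{13}
$$

This stage also makes the influence small. For $i\notin B$ we have $\Delta_iF_B=0$. For $i\in B$, Pinsker's inequality gives

$$
\mathbb E|\Delta_iF_B|\le2\mathbb E|F_B-F_{B\setminus\{i\}}|\le2\sqrt{2(\operatorname{Ent}F_B-\operatorname{Ent}F_{B\setminus\{i\}})}.
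$$

Averaging and using (4),

$$
\operatorname{Inf}F'\le2\sqrt{2a_t}\le2\sqrt{2p/N}\le\frac3{kp}. \tag{14}
$$

*Second stage.* Let $\alpha=2kp$, $U=(\mathcal L+\alpha)^{-1}F'$ and $W=\alpha U$. The family

$$
h_I^*=\frac1{2k}\sum_{j\in I}D_jh_I
$$

is admissible. Put $G^*=\operatorname{avg}_ID_Ih_I^*$. We have $F'-W=\mathcal LU$. Splitting $\mathcal L$ into the indices outside and inside $I$, and using self-adjointness,

$$
\mathbb E[(F'-W)G]=\operatorname{avg}_I\sum_{j\notin I}\mathbb E[h_I\,D_jD_IU]+\frac1p\mathbb E[WG^*]. \tag{15}
$$

As functions of $z_j$, $D_jD_IU$ has mean zero and $h_I$ has oscillation at most $1$. Subtracting the midpoint of the range of $h_I$ in $z_j$ shows that the first term of (15) is at most $\mathcal N(U)/2$. By Lemma 3 and (14),

$$
\tfrac12\mathcal N(U)\le\sqrt{k/2}\,(\operatorname{Ent}F'-\operatorname{Ent}W)+C\sqrt{kp}.
$$

Lemma 3 also gives $a_n(W)\le\alpha p/n$. So Lemma 1(b), applied to $W$ and $(h_I^*)$ with the constant $\sqrt k$, bounds the second term of (15) by $\sqrt k+C\mathcal R$. Since $c\ge\sqrt{k/2}$ and $\operatorname{Ent}F'\ge\operatorname{Ent}W$,

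$$
\mathbb E[F'G]-\mathbb E[WG]\le c(\operatorname{Ent}F'-\operatorname{Ent}W)+C\mathcal R. \tag{16}
$$

*Third stage.* Lemma 1(b), applied to $W$ and $(h_I)$, gives

$$
\mathbb E[WG]\le c\operatorname{Ent}W+C\mathcal R. \tag{17}
$$

Adding (13), (16) and (17) proves the proposition. ∎

### B.4 Proofs of Theorems 1 and 2

We use a version of the leave-out reduction of Bousquet, Klochkov, and Zhivotovskiy (2020). Suppose first that $\gamma>0$. Define

$$
\psi(S;y)=\frac{\bar\ell(y)-\ell(A(S);y)}\gamma,\qquad\Psi(S)=\int\psi(S;y)\,\rho^k(dy),
$$

and

$$
h_I(S)=\big(\mathbb E_I\psi(\cdot\,;y)\big)(S)\Big|_{y=z_I}.
$$

Stability implies $|\psi|\le n$, and $\mathbb E\psi(S;y)=0$ for each $y$. It follows that $(h_I)$ is admissible. For PPL it is $\tau$-mixed, because the construction is linear in the loss. We also have $|\psi(S;z_I)-h_I(S)|\le k$ and $\mathbb E_Ih_I=\mathbb E_I\Psi$.

Since $(Gen-\overline{Gen})/\gamma=\operatorname{avg}_I\psi(S;z_I)-\Psi(S)$, these facts give

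$$
\left|\frac{Gen-\overline{Gen}}\gamma-G+\operatorname{avg}_ID_I\Psi\right|\le k.
$$

Let $F$ be a $p$-density. By (2), $|\mathbb E[FD_I\Psi]|\le\sqrt{kp/2}$. Applying Proposition 1 to $(h_I)$ and $(-h_I)$ yields

$$
\big|\mathbb E[F(Gen-\overline{Gen})]\big|\le\gamma\Big(k+cp+C\sqrt{kp\log(ekp)}\Big). \tag{18}
$$

This also holds for $\gamma=0$, when $Gen=\overline{Gen}$.

If $\operatorname{osc}\bar\ell\le M$, then Pinsker's inequality and (4) give

$$
\big|\mathbb E[F\,\overline{Gen}]\big|\le M\operatorname{avg}_I\mathrm{TV}(F_I\rho^k,\rho^k)\le M\sqrt{H_k/2}\le M\sqrt{\frac{kp}{2n}}. \tag{19}
$$

For PPL, apply (19) separately to $\bar f$ with $k=1$ and to $\bar g$ with $k=2$. This gives the bound $\kappa_\tau M\sqrt{p/(2n)}$.

Finally, suppose that a bounded variable $X$ satisfies $|\mathbb E[FX]|\le x$ for all $p$-densities $F$. If $\mathbb P(X>x)\ge e^{-p}$, then $F=\mathbf 1_{\{X>x\}}/\mathbb P(X>x)$ contradicts this bound. The same applies to $-X$, so

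$$
\mathbb P(|X|>x)\le2e^{-p}=\delta.
$$

Taking $X=Gen-\overline{Gen}$ and using (18) with $k=2$ and $c=c_\tau$ proves Theorem 1(a); the term $2\gamma$ is absorbed in the remainder. Taking $X=Gen$ and adding the sampling bound proves Theorem 1(b). The same choice with $c=\sqrt k$ proves Theorem 2. ∎

### B.5 Proof of Theorem 3

Parts (a) and (b) adapt the Rademacher example of Bousquet, Klochkov, and Zhivotovskiy (2020).

**(a)** We may assume $c>0$. Choose probability measures $\nu,\rho$ and $\epsilon>0$ such that $d=\mathrm{KL}(\nu\|\rho)$ is finite and

$$
2\,\mathrm{TV}(\nu,\rho)\,T_\tau(\nu,\rho)>c(d+2\epsilon).
$$

For $r=1,2$, choose $\chi_r:\mathcal Z^r\to\{-1,1\}$ with $\int\chi_r\,d(\nu^r-\rho^r)=2\,\mathrm{TV}(\nu^r,\rho^r)$. On the parameter set $[-n\gamma,n\gamma]$, define

$$
A(S)=\frac\gamma2\sum_{i=1}^n\Big(\chi_1(z_i)-\int\chi_1\,d\rho\Big),
$$

$$
f(w;z)=n\gamma-w\chi_1(z),\qquad g(w;z,\tilde z)=n\gamma-w\chi_2(z,\tilde z).
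$$

The losses are bounded and nonnegative, $A$ is PPL $\gamma$-uniformly stable, and $\bar f=\bar g=n\gamma$.

Keep the population risk defined by $\rho$, but draw $S$ from $\nu^n$. The laws of large numbers for averages and for bounded U-statistics give, in probability,

$$
\frac{Gen}{n\gamma}\to2\,\mathrm{TV}(\nu,\rho)\,T_\tau(\nu,\rho),\qquad\frac1n\log\frac{d\nu^n}{d\rho^n}\to d.
$$

For large $n$, the event

$$
\Big\{Gen>c\gamma n(d+2\epsilon),\ \ \tfrac{d\nu^n}{d\rho^n}\le e^{n(d+\epsilon)}\Big\}
$$

therefore has $\nu^n$-probability at least $1/2$. Its $\rho^n$-probability is then at least $\frac12e^{-n(d+\epsilon)}$. Take $n=\lceil p/(d+2\epsilon)\rceil$. On this event $Gen>c\gamma p$, and its probability exceeds $2e^{-p}=\delta$ for all large $p$.

**(b)** Let $\rho$ be uniform on $\{-1,1\}$ and put $\Sigma=\sum_iz_i$. For $|w|\le M+n\gamma$, and with $\operatorname{sign}0=0$, define

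$$
A(S)=M+\gamma\Sigma,\qquad\ell(w;y)=\tfrac12\big(M+n\gamma-w\operatorname{sign}(y_1+\dots+y_k)\big).
$$

Then $A$ is $\gamma$-uniformly stable, $\operatorname{osc}\bar\ell=M$, and

$$
Gen=\tfrac12(M+\gamma\Sigma)V,\qquad V=\operatorname{avg}_I\operatorname{sign}\sum_{i\in I}z_i.
$$

The statistic $V$ is a nondecreasing function of $\Sigma$. Comparing sampling with and without replacement gives $V=q(\Sigma/n)+O(k^2/n)$, where

$$
q(x)=\mathbb E\Big[\operatorname{sign}(\varepsilon_1+\dots+\varepsilon_k)\prod_{i=1}^k(1+x\varepsilon_i)\Big]=b_kx+O_k(x^2).
$$

Fix $\epsilon=\eta/5$, and let $p\to\infty$ with $p/n\to0$. The moderate deviation principle (Dembo and Zeitouni 1998, Theorem 3.7.1) gives

$$
\log\mathbb P\big(\Sigma\ge(1-\epsilon)\sqrt{2np}\big)=-\big((1-\epsilon)^2+o(1)\big)p.
$$

This probability eventually exceeds $\delta$. On the same event, monotonicity and the expansion of $q$ eventually give $V\ge(1-2\epsilon)b_k\sqrt{2p/n}$. Consequently

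$$
Gen\ge(1-2\epsilon)^2\,b_k\Big(M\sqrt{\tfrac p{2n}}+\gamma p\Big),
$$

and $(1-2\epsilon)^2>1-\eta$. The thresholds do not depend on $M$ or $\gamma$.

**(c)** Let $\rho$ be uniform on $[0,1]$, and define

$$
A(S)=\{z_1,\dots,z_n\},\qquad\ell(w;y)=\gamma\big(k-|w\cap\{y_1,\dots,y_k\}|\big).
$$

Replacing one example changes the size of the intersection by at most one. Also $\bar\ell\equiv k\gamma$. Almost surely $R(A(S))=k\gamma$ and $R_S(A(S))=0$. ∎

### B.6 Proof of Corollary 2

Under these assumptions, Lemmas 1 and 2 of Wang et al. (2023) show that $A$ is PPL $\gamma$-uniformly stable with $\gamma=4L^2(2-\tau)/(n\sigma)$, and that

$$
\mathbb E\|A(S)-\mathbf w^*\|_2^2\le\frac{4\gamma(2-\tau)}\sigma=\frac{n\gamma^2}{L^2}.
$$

Following their argument, subtract $f(\mathbf w^*;\cdot)$ and $g(\mathbf w^*;\cdot)$ from the two losses. Stability is unchanged, and the new mean losses have absolute value at most $\sqrt n\,\gamma$. Apply Theorem 1(b) with $M=2\sqrt n\,\gamma$. Its sampling term is at most $2\gamma\sqrt p$ and is absorbed in the remainder. ∎
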